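# The Range of Pseudomonotone Linear Complementarity Problems over Strictly Convex and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Shen determined the range, that is, the set of solvable right-hand sides, of the linear complementarity problem with a pseudomonotone matrix over one second-order cone. We extend their theorem in two directions. First, we give a formula for the range of every copositive-star map over every proper cone. Over a strictly convex cone it reduces to three explicit cases, which contain their result. Second, for a pseudomonotone map over an arbitrary symmetric cone, we give a necessary and sufficient condition for the range to be closed. When the symmetric cone is irreducible, we list all pseudomonotone maps with closed range and compute their ranges. For paramonotone maps over symmetric cones we also characterize convexity of the range. Over the product of a second-order cone and an orthant, deciding closedness or convexity is coNP-hard, even for orthogonal projectors.

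**Key words.** Pseudomonotone; copositive-star; symmetric cone; range of a complementarity problem; closedness

**AMS subject classifications.** 90C33, 90C25, 17C20

## 1 Introduction

Let $V$ be a finite-dimensional real inner product space. Let $K\subset V$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $K^*$ be its dual. For a linear map $M:V\to V$ and $q\in V$, the problem $\mathrm{LCP}(M,K,q)$ asks for $x$ with
$$K\ni x\perp Mx+q\in K^*.\tag{1.1}$$
We write $\mathrm{SOL}(M,K,q)$ for its solution set. The *range* and the cone of feasible right-hand sides are
$$\mathcal R=\{q:\mathrm{SOL}(M,K,q)\ne\emptyset\},\qquad \mathcal D=K^*-MK.$$

Over the orthant, $\mathcal R$ is a finite union of polyhedral cones and hence closed [3]. Other cones behave differently. Gowda and Seidman [9] showed that only polyhedral cones make every feasible copositive-plus problem solvable. Over symmetric cones, Tao [15] studied pseudomonotone maps, and López, López and Ramírez [10] obtained existence theorems and criteria for the Q-property $\mathcal R=V$. The recent paper [13] characterizes the Q-property of rank-one maps.

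The closest work is that of Yang, Zhang and Shen [16]. For a pseudomonotone matrix over the second-order cone $\mathbb K^n$, they computed $\mathcal R$ in four cases [16, Theorems 4.1–4.4 and Table 1]. They used these to examine when $\mathcal R$ is the whole space, when it is convex, and when it is closed. Their method follows the cones $(M-sJ_n)\mathbb K^n$, where $J_n=\mathrm{diag}(1,-1,\dots,-1)$, and is specific to $\mathbb K^n$. Pataki [11, 12] characterized closed linear images of nice cones, which decides whether $\mathcal D$ is closed over a symmetric cone. This does not decide the question for $\mathcal R$: for $M=\mathrm{diag}(0,0,1)$ on $\mathbb K^3$, the cone $\mathcal D$ is closed and $\mathcal R$ is not.

Our contributions are the following.

1. We describe $\mathcal R$ for all copositive-star maps, a class containing the pseudomonotone ones, over all proper cones (Theorem 3.1). For strictly convex cones the description is as explicit as that of [16] and contains it (Theorem 3.2).
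2. We characterize the pseudomonotone maps with closed range over every symmetric cone (Theorem 4.2). This covers semidefinite cones and products of second-order cones. For paramonotone maps over these cones we characterize convexity of the range (Theorem 4.1).
3. Over an irreducible symmetric cone we classify the pseudomonotone maps with closed range and give the range explicitly (Theorem 4.3). Over $\mathbb K^n\times\mathbb R^m_+$, recognizing closed or convex range is coNP-hard (Theorem 4.4).

The first item follows from a classical existence theorem and a short argument with faces. Most of the work lies in the other two, for which we know no earlier counterpart. No proof below uses a result of [16].

Section 2 collects the tools. Section 3 treats proper cones, Section 4 treats symmetric cones, and Section 5 states what remains open.

## 2 Notations and preliminary results

### 2.1 Convex cones and Jordan algebras

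We write $M^\top$ for the adjoint, $\operatorname{Im}M$ for the image, and $\operatorname{ri}$ for the relative interior. For a face $F$ of $K$ put $F^\triangle=K^*\cap F^\perp$. For $u\in K$ put $N_u=K^*\cap u^\perp$. By the bipolar theorem,
$$\operatorname{cl}(K-\mathbb R_+u)=N_u^*.\tag{2.1}$$
A convex set and its closure have the same interior, so
$$x\in\operatorname{int}K,\ v\perp N_u\quad\Longrightarrow\quad x+v+tu\in K\ \text{ for large }t.\tag{2.2}$$
We also use [14, Theorem 9.1]: if $C$ is a closed convex cone, $A$ is linear and $C\cap\operatorname{Ker}A\subset-C$, then $AC$ is closed.

A symmetric cone is the cone of squares $K=K^*$ of a Euclidean Jordan algebra $V$ with unit $e$. It is irreducible when $V$ is simple. The following facts are standard [6, Chapters II–IV].

**(J1)** An idempotent $c$ gives the orthogonal Peirce decomposition $V=V(c)\oplus V(c,\tfrac12)\oplus V(e-c)$. Here $V(c)$ is a subalgebra with unit $c$ and cone $K(c)=K\cap V(c)$. The orthogonal projection $P_c$ onto $V(c)$ maps $K$ onto $K(c)$ and $\operatorname{int}K$ onto $\operatorname{ri}K(c)$. We write $c'\le c$ for idempotents $c'\in V(c)$.

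**(J2)** Each $u\in K$ has a support idempotent $c=\operatorname{supp}u$, with $u\in\operatorname{ri}K(c)$ and $N_u=K(e-c)$. Orthogonal elements of $K$ have orthogonal supports.

**(J3)** An idempotent $c$ is *central* if $V(c,\frac12)=\{0\}$, or equivalently if it is a sum of units of simple ideals. For orthogonal idempotents $c,c'$, we have $V(c,\frac12)\cap V(c',\frac12)=\{0\}$ exactly when no simple ideal carries nonzero components of both.

**(J4)** Let $V$ be simple of rank $r\geq2$, and let $c\ne0$ have rank $k$. Then $V(c)$ is simple, and $\dim V(c,\frac12)=dk(r-k)$ for a constant $d\ge1$. The primitive idempotents of $V$ form a connected manifold of positive dimension.

**(J5)** The quadratic representation satisfies $P(c)=P_c$ and $P(P(x)y)=P(x)P(y)P(x)$. For $u\in K$ we have $\operatorname{Im}P(u)=V(\operatorname{supp}u)$. The automorphisms of $K$ act transitively on $\operatorname{int}K$.

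### 2.2 Copositive-star and pseudomonotone maps

Put
$$\mathcal S=\mathcal D^*=\{u\in K:-M^\top u\in K^*\}.$$
Then
$$K^*\cup(-MK)\subset\mathcal R\subset\mathcal D\subset\operatorname{cl}\mathcal D=\mathcal S^*.\tag{2.3}$$
Since $\mathcal R$ is a cone, it is convex exactly when $\mathcal R=\mathcal D$.

The map $M$ is *copositive* if $\langle x,Mx\rangle\ge0$ on $K$. It is *copositive-star* [8] if, in addition, $\mathrm{SOL}(M,K,0)\subset\mathcal S$. It is *pseudomonotone* if for all $x,y\in K$,
$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0.\tag{2.4}$$
It is *monotone on a subspace* $H$ if $\langle v,Mv\rangle\ge0$ on $H$, and *monotone* if $H=V$. If $M$ is monotone on $H$, then
$$v\in H,\ \langle v,Mv\rangle=0\quad\Longrightarrow\quad(M+M^\top)v\perp H.\tag{2.5}$$
In particular, $\operatorname{Ker}M=\operatorname{Ker}M^\top$ for monotone $M$. A monotone map is *paramonotone* if $\langle v,Mv\rangle=0$ implies $Mv=0$. Self-adjoint monotone maps are paramonotone.

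The first part of the next lemma goes back to Gowda [8].

**Lemma 2.1.** *(1) A pseudomonotone map is copositive-star.*

*(2) If $M$ is copositive-star, then $\mathcal S=\mathrm{SOL}(M,K,0)$, and $(M+M^\top)u\in K^*$ for $u\in\mathcal S$.*

*(3) If moreover $\mathcal S$ meets $\operatorname{int}K$, then $M$ is monotone, $\mathcal S=K\cap\operatorname{Ker}M$ and $MK=\operatorname{Im}M$.*

*Proof.* (1) Taking $x=0$ in (2.4) gives copositivity. Let $u\in\mathrm{SOL}(M,K,0)$, $y\in K$ and $t>0$. Then $\langle Mu,ty-u\rangle\ge0$, so $\langle My,ty-u\rangle\ge0$. Letting $t\downarrow0$ gives $-M^\top u\in K^*$.

(2) If $u\in\mathcal S$, then $\langle u,Mu\rangle\le0$, so $\langle u,Mu\rangle=0$. Thus $u$ minimizes $\langle x,Mx\rangle$ over $K$, and $(M+M^\top)u\in K^*$. Adding $-M^\top u$ gives $Mu\in K^*$.

(3) Let $w\in\mathcal S\cap\operatorname{int}K$. Both $Mw$ and $-M^\top w$ lie in $N_w=\{0\}$. Since $K+\mathbb Rw=V$, the map $M$ is monotone and $MK=\operatorname{Im}M$. For $u\in\mathcal S$ we get $Mu\in N_w$, so $Mu=0$. Conversely, $K\cap\operatorname{Ker}M\subset\mathrm{SOL}(M,K,0)$. □

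For $N=\{0\}$, the next lemma is the classical existence theorem for copositive problems; see [3, Section 3.8] and [5, Section 2.5].

**Lemma 2.2.** *Let $M$ be copositive on a closed convex cone $T$. Let $N\subset T$ be a subspace such that $Mx+q\perp N$ for all $x\in T$. If $\langle q,v\rangle>0$ for every nonzero $v\in\mathrm{SOL}(M,T,0)\cap N^\perp$, then $\mathrm{SOL}(M,T,q)\ne\emptyset$.*

*Proof.* Fix $\varepsilon>0$. The variational inequality for $(M+\varepsilon I)x+q$ on the intersection of $T$ with a closed ball about $0$ has a solution $x_\varepsilon$. Testing with $0$ gives $\varepsilon\|x_\varepsilon\|^2\le-\langle q,x_\varepsilon\rangle$. If the radius exceeds $\|q\|/\varepsilon$, the ball constraint is inactive, and $x_\varepsilon\in\mathrm{SOL}(M+\varepsilon I,T,q)$. Since $T^*\perp N$, we have $x_\varepsilon\perp N$.

If $x_\varepsilon$ is unbounded as $\varepsilon\downarrow0$, then $x_\varepsilon/\|x_\varepsilon\|$ has a cluster point $v\in\mathrm{SOL}(M,T,0)\cap N^\perp$ with $\langle q,v\rangle\le0$. This is excluded. So $x_\varepsilon$ has a cluster point, which is a solution. □

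The following lemma replaces monotonicity in Section 4. Its starting point (2.6) is the known first-order condition for pseudomonotonicity; see [4].

**Lemma 2.3.** *Let $M$ be pseudomonotone and $u\in\mathcal S$. Then $u$ is of at least one of the following types.*

*(A) $M$ is monotone on $(Mu)^\perp$, and $-M^\top u=\theta Mu$ for some $\theta>0$.*

*(B) $Mu=0$, and both $M$ and $M^\top$ vanish on $N_u^\perp$.*

*(C) $Mu\neq0$, $M^\top u=0$, and there is $\ell\in K^*$ with $Mx=\langle\ell,x\rangle Mu$ for all $x$.*

*In type (C), $M$ is also monotone on $(Mu)^\perp$.*

*Proof.* For $x\in\operatorname{int}K$, apply (2.4) to $y=x+th$ with small $t>0$. This gives
$$h\perp Mx\quad\Longrightarrow\quad\langle h,Mh\rangle\ge0.\tag{2.6}$$
By approximation, (2.6) also holds for every $x\in K$ with $Mx\ne0$.

Suppose $Mu\ne0$. Then $M$ is monotone on $(Mu)^\perp$, which contains $u$. By (2.5), $-M^\top u=\theta Mu$ for some $\theta$. Both vectors lie in $K^*$, so $\theta\ge0$. If $\theta>0$, we have (A).

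If $\theta=0$, take $x\in\operatorname{int}K$ and $h\perp Mx$. Then $h+tu\perp Mx$ for all $t\in\mathbb R$, and (2.6) gives $\langle h,Mh\rangle+t\langle h,Mu\rangle\ge0$. Hence $h\perp Mu$. So $Mx$ is a nonzero multiple of $Mu$ for every $x\in\operatorname{int}K$. Thus $Mx=\langle\ell,x\rangle Mu$, where $\ell$ has no zero on $\operatorname{int}K$ and $\langle\ell,u\rangle=1$. Therefore $\ell\in K^*$, and we have (C).

Now suppose $Mu=0$. Lemma 2.1(2) gives $\pm M^\top u\in K^*$, so $M^\top u=0$. If $M$ is monotone, (A) holds. Otherwise the open set $\Omega=\{h:\langle h,Mh\rangle<0\}$ is nonempty. For $h\in\Omega$, (2.6) shows that $\langle M^\top h,\cdot\rangle$ has no zero on $\operatorname{int}K$. Also $M^\top h\perp u$, so $M^\top h\in N_u\cup(-N_u)$. Since $\Omega$ spans $V$, we get $\operatorname{Im}M^\top\subset\operatorname{span}N_u$. Thus $M$ vanishes on $N_u^\perp$.

Finally, let $v\perp N_u$, $x\in\operatorname{int}K$ and $s\in\mathbb R$. By (2.2), $x+sv+tu\in K$ for large $t$. Copositivity gives $\langle x,Mx\rangle+s\langle v,Mx\rangle\ge0$. As $s$ and $x$ are arbitrary, $M^\top v=0$. This proves (B). □

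## 3 The range over a proper cone

**Theorem 3.1.** *Let $K$ be a proper cone and let $M$ be copositive-star. Then*
$$\mathcal R=\operatorname{int}\mathcal S^*\ \cup\ \bigcup_F\,(F^\triangle-MF),\tag{3.1}$$
*where $F$ runs over the exposed faces of $K$, including $K$, that contain a nonzero element of $\mathcal S$. In particular, $\mathcal R=V$ if and only if $\mathcal S=\{0\}$, and $\mathcal R$ is closed if and only if $\mathcal R=\mathcal D=\mathcal S^*$.*

*Proof.* A vector lies in $\operatorname{int}\mathcal S^*$ exactly when it is positive on $\mathcal S\setminus\{0\}$. So $\operatorname{int}\mathcal S^*\subset\mathcal R$ by Lemmas 2.1 and 2.2. Each $F^\triangle-MF$ lies in $\mathcal R$ by (1.1).

Conversely, let $q\in\mathcal R\setminus\operatorname{int}\mathcal S^*$. Take a solution $x$ and put $y=Mx+q$. By (2.3), some nonzero $u\in\mathcal S$ is orthogonal to $q$. Then
$$0=\langle u,q\rangle=\langle u,y\rangle+\langle-M^\top u,x\rangle.\tag{3.2}$$
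Both terms are nonnegative, so both vanish. The exposed face $F=K\cap y^\perp$ therefore contains $x$ and $u$, and $q\in F^\triangle-MF$.

The last assertions follow from (2.3), since $\mathcal S$ is pointed and hence $\mathcal S^*=\operatorname{cl}\operatorname{int}\mathcal S^*$. □

Call $K$ *strictly convex* if every face other than $\{0\}$ and $K$ is a ray. Examples are the circular cones and the $p$-order cones with $1<p<\infty$. No smoothness is required.

**Theorem 3.2.** *Let $K$ be a strictly convex proper cone and let $M$ be copositive-star. Exactly one row of Table 1 applies, and it gives $\mathcal R$. In the last row, the term $-MK$ may be omitted if $M^\top w\ne0$.*

Table 1: The range over a strictly convex cone

| $\mathcal S$ | $\mathcal R$ |
|---|---|
| $\{0\}$ | $V$ |
| meets $\operatorname{int}K$ | $K^*\cup\operatorname{Im}M\cup(\operatorname{int}K^*+\operatorname{Im}M)$ |
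| $\mathbb R_+w$ with $0\ne w\in\operatorname{bd}K$ | $\{q:\langle w,q\rangle>0\}\cup(N_w-\mathbb R_+Mw)\cup(-MK)$ |

*Proof.* If the convex cone $\mathcal S$ misses $\operatorname{int}K$, it lies in a proper face. So the rows are exhaustive. The first and third follow directly from (3.1).

In the second row, Lemma 2.1(3) gives $M\mathcal S=\{0\}$ and $MK=\operatorname{Im}M$. Hence $\operatorname{int}\mathcal S^*=\operatorname{int}\mathcal D=\operatorname{int}K^*+\operatorname{Im}M$. The face $K$ contributes $\operatorname{Im}M$. The rays contribute subsets of $K^*$, and $K^*\subset\mathcal R$.

In the last row, suppose $M^\top w\ne0$. Then $-M^\top w\in N_w$ exposes the ray $\mathbb R_+w$. So $\langle w,-Mx\rangle>0$ for all $x\in K\setminus\mathbb R_+w$, and the other two terms contain $-MK$. □

Take $K=\mathbb K^n$ in the last row. Then $N_w=\mathbb R_+J_nw$ and $Mw=\tau J_nw$ with $\tau\ge0$. The middle term is the ray $\mathbb R_+J_nw$ if $\tau=0$, and the line $\mathbb RJ_nw$ if $\tau>0$. If $M$ is pseudomonotone and $\tau>0$, Lemma 2.3 shows that $-MK$ is redundant. This recovers the four cases of [16, Table 1]. The larger class also produces new shapes.

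**Example 3.1.** Let $K=\{x\in\mathbb R^3:x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}$, a rotated second-order cone, and let $Mx=(0,\,2x_1+x_2,\,-x_3)$. The form $\langle x,Mx\rangle=2x_1x_2-x_3^2+x_2^2$ is nonnegative on $K$. It vanishes there only on the ray through $w=(1,0,0)$, and $M^\top w=0$. So $M$ is copositive-star. It is not pseudomonotone, because $h=(0,0,1)$ violates (2.6) at $w$. Table 1 gives
$$\mathcal R=\{q_1>0\}\cup\{q_1=q_3=0\}\cup\{q_1=0,\ q_2\le-2|q_3|\}.$$

## 4 The range over a symmetric cone

In this section $K$ is a symmetric cone and $M$ is pseudomonotone. To each $u\in\mathcal S$ we attach the orthogonal idempotents
$$c_1=\operatorname{supp}u,\qquad c_3=\operatorname{supp}Mu,\qquad c_2=e-c_1-c_3.$$
They give an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$, where $V_{ii}=V(c_i)$ and $V_{ij}=V(c_i,\frac12)\cap V(c_j,\frac12)$ for $i<j$. For symmetric matrices this is a $3\times3$ block partition. We write $x_{ij}$ for the components of $x$, and $V_{ij}(u)$ when $u$ must be specified. The central condition is
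$$MV_{12}+V_{23}\subset MV_{11}+V_{33}.\tag{4.1}$$

If $u$ is in the relative interior of a convex cone $\mathcal S'\subset\mathcal S$, then $tu-v\in\mathcal S'$ for each $v\in\mathcal S'$ and large $t$. Hence
$$\mathcal S'\subset V_{11}(u),\qquad M\mathcal S'\subset V_{33}(u).\tag{4.2}$$
If $u$ is of type (B), then $c_3=0$, and $M$ and $M^\top$ vanish on $V_{11}+V_{12}$. In that case $V_{13}=\{0\}$ and (4.1) holds trivially.

### 4.1 Convexity

The next proof performs one step of facial reduction, in the sense of Borwein and Wolkowicz [2]. It then uses (4.1) to return from the reduced problem to the original one.

**Lemma 4.1.** *If every $u\in\mathcal S$ satisfies $V_{13}=\{0\}$ and (4.1), then $\mathcal R=\mathcal D$.*

*Proof.* Let $q=y_0-Mx_0$ with $x_0,y_0\in K$. Choose $u\in\operatorname{ri}(\mathcal S\cap q^\perp)$; it may be $0$. As in (3.2), $y_0\perp u$ and $x_0\perp M^\top u$. In types (A) and (B) this gives $x_0\perp Mu$. In type (C) we obtain the same by replacing $x_0$ with $\langle\ell,x_0\rangle u$. Define
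$$T=V_{11}+V_{12}+K(c_2),\qquad N=\{v\in V_{11}+V_{12}:Mv\in V_{23}+V_{33}\}.$$
Since $V_{13}=\{0\}$, we have $T^*=K(c_2)+V_{23}+V_{33}$. Also $x_0\in T$ and $y_0\in T^*$.

*Step 1: $M$ is copositive on $T$, and $M^\top N\perp T$.* In types (A) and (C), $M$ is monotone on $\operatorname{span}T\subset(Mu)^\perp$. For $v\in N$ we have $Mv\perp T$, so $\langle v,Mv\rangle=0$, and (2.5) gives $M^\top v\perp T$. In type (B), $M^\top N=\{0\}$ and $\langle x,Mx\rangle=\langle x_{22},Mx_{22}\rangle\geq 0$ on $T$.

It follows that $Mx+q=y_0+M(x-x_0)$ is orthogonal to $N$ for all $x\in T$. In particular, $q\perp N$.

*Step 2: for any $p\in V$ and $x\in\mathrm{SOL}(M,T,p)$, there is $v\in N$ with $x+v\in\mathrm{SOL}(M,K,p)$.* Put $y=Mx+p$. By (4.1), some $g\in V_{11}$ satisfies $M(g-x_{12})+y_{23}\in V_{33}$. Let $v=g-x_{12}+tu\in N$. For large $t$,
$$x+v\in K(c_1)+x_{22},\qquad y+Mv\in y_{22}+K(c_3).$$
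These vectors lie in $K$. They are orthogonal because $\langle x_{22},y_{22}\rangle=\langle x,y\rangle=0$.

*Step 3: solvability.* Let $z\in\mathrm{SOL}(M,T,0)$ satisfy $\langle q,z\rangle\le0$. Step 2 gives $v\in N$ with $z+v\in\mathcal S$. Since $q\perp N$ and $q\in\mathcal S^*$, we have $z+v\in\mathcal S\cap q^\perp$. By (4.2), $z+v\in N$, so $z\in N$. Lemma 2.2 now gives a point of $\mathrm{SOL}(M,T,q)$, and Step 2 gives $q\in\mathcal R$. □

**Theorem 4.1.** *Let $M$ be paramonotone and $K$ a symmetric cone. Then $\mathcal R$ is convex if and only if*
$$V_{12}(u)\subset\operatorname{Ker}M+V_{11}(u)\qquad\text{for every }u\in K\cap\operatorname{Ker}M.\tag{4.3}$$

*Proof.* Here $\mathcal S=K\cap\operatorname{Ker}M$, so $c_3=0$ for each $u\in\mathcal S$. Thus (4.3) is (4.1), and Lemma 4.1 gives sufficiency.

Conversely, let $\mathcal R=\mathcal D$. Fix $u\in\mathcal S$ and $h\in V_{12}$. Put $H=V_{11}+V_{12}$, and let $\Pi$ be the orthogonal projection onto $H$. If $v\in H$ is orthogonal to $\Pi MH$, then $\langle v,Mv\rangle=0$. Hence $Mv=M^\top v=0$, and $v\perp Mc_2$. So $\Pi Mc_2\in\Pi MH$, and there is $g\in H$ with $z:=M(c_2+g)\in V_{22}$.

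By (2.2), $x=c_2+g+h+tu\in K$ for large $t$. Also $z+\lambda c_2\in K$ for large $\lambda>0$. Therefore
$$q:=\lambda c_2-Mh=(z+\lambda c_2)-Mx\in\mathcal D.$$
Let $x'$ be a solution for $q$, and put $y'=Mx'+q$. Since $q\perp u$, (3.2) gives $y'\in K(c_2)$. Then
$$0\le\langle x'-h,M(x'-h)\rangle=\langle x'-h,y'-\lambda c_2\rangle=-\lambda\langle x',c_2\rangle\le0.$$
So $x'\in V_{11}$, and paramonotonicity gives $M(x'-h)=0$. This is (4.3). □

### 4.2 Closedness

The next lemma is a special case of Pataki's criterion [11]. We include a direct proof.

**Lemma 4.2.** *Let $w\in\operatorname{ri}\mathcal S$. If $\operatorname{supp}w$ and $\operatorname{supp}Mw$ are central, then $\mathcal D$ is closed.*

*Proof.* Put $c=\operatorname{supp}w$ and $p=\operatorname{supp}(-M^\top w)$. By Lemma 2.3, $p$ is $\operatorname{supp}Mw$ or $0$, so it is central. Hence $K\times K$ is the orthogonal sum of
$$\Phi=K(c)\times K(p)\qquad\text{and}\qquad\Psi=K(e-c)\times K(e-p).$$
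Define $A(y,x)=y-Mx$. Then $\mathcal D=A(\Phi+\Psi)$ and $A^\top v=(v,-M^\top v)$. We have $A^\top w\in\operatorname{ri}\Phi$, and $A^\top\mathcal S\subset\Phi$ because $w\in\operatorname{ri}\mathcal S$.

If $A^\top v\in\operatorname{span}\Phi+\Psi$, then $v+tw\in\mathcal S$ for large $t$, so $A^\top v\in\operatorname{span}\Phi$. Thus the projection of $\operatorname{Im}A^\top$ onto $\operatorname{span}\Psi$ meets $\Psi$ only at $0$. Since $\Psi$ is self-dual in its span, separation gives $\psi\in\operatorname{ri}\Psi$ orthogonal to $\operatorname{Im}A^\top$. Then $A\psi=0$, and so $\mathcal D=A(\Phi+\operatorname{span}\Psi)$.

An element of $\Phi+\operatorname{span}\Psi$ in $\operatorname{Ker}A$ is orthogonal to $A^\top w$, so it lies in $\operatorname{span}\Psi$. By [14, Theorem 9.1], $\mathcal D$ is closed. □

**Theorem 4.2.** *Let $M$ be pseudomonotone on a symmetric cone $K$, and let $w\in\operatorname{ri}\mathcal S$. Then $\mathcal R$ is closed if and only if both of the following hold:*

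*(i) $\operatorname{supp}w$ and $\operatorname{supp}Mw$ are central;*

*(ii) every $u\in\mathcal S$ satisfies (4.1).*

*In that case $\mathcal R=K-MK=\mathcal S^*$.*

*Proof.* Assume (i) and (ii). By (4.2), $V_{13}(u)\subset V_{13}(w)=\{0\}$ for every $u\in\mathcal S$. Lemmas 4.1 and 4.2 show that $\mathcal R=\mathcal D$ is closed.

Conversely, assume that $\mathcal R$ is closed. By Theorem 3.1, $\mathcal R=\mathcal D=\mathcal S^*$.

**Case I: some $u_0\in\mathcal S$ is of type (C).**

Put $z=Mu_0$ and $p=\operatorname{supp}z$. Then $\mathcal D=K-\mathbb R_+z$ and $\mathcal S=K(e-p)$. Every $h\in V(p,\frac12)$ lies in $\mathcal S^*=\mathcal D$, so $h+tz\in K$ for some $t$. This vector is orthogonal to $e-p$, so it lies in $V(p)$, and $h=0$. Hence $p$ is central. Since $\operatorname{supp}w=e-p$ and $Mw\in\mathbb R_+z$, (i) holds.

Let $u\in\mathcal S$. If $Mu\ne0$, then $c_3=p$, so $V_{23}=\{0\}$ and $\operatorname{Im}M\subset V_{33}$. If $Mu=0$, then $V_{23}=\{0\}$ and $\ell\in K(c_2)$, so $MV_{12}=\{0\}$. Thus (ii) holds.

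**Case II: every element of $\mathcal S$ is of type (A) or (B).**

*Step 1: test vectors.* Let $u$ be of type (A). Take $h\in V_{12}$, $k\in V_{23}$, $m\in V_{13}$, and orthogonal $a,b\in K(c_2)$. Put
$$x=h+m+a,\qquad y=k-m+b,\qquad q=y-Mx.$$
By (2.1), $x\in\operatorname{cl}(K-\mathbb R_+u)$ and $y\in\operatorname{cl}(K-\mathbb R_+Mu)$. Moreover,
$$(K-\mathbb R_+Mu)-M(K-\mathbb R_+u)=(K+\mathbb R_+Mu)-M(K+\mathbb R_+u)=\mathcal D.$$
Hence $q\in\operatorname{cl}\mathcal D=\mathcal R$. Let $x'$ be a solution, and put $y'=Mx'+q$.

We have $\langle u,q\rangle=\langle u,y\rangle+\theta\langle Mu,x\rangle=0$. By (3.2),
$$x'\in K(c_1+c_2),\qquad y'\in K(c_2+c_3).\tag{4.4}$$
In particular, $x'-x\perp Mu$. Monotonicity on $(Mu)^\perp$ gives
$$0\le\langle x'-x,y'-y\rangle=-\langle x',b\rangle-\langle a,y'\rangle-\|m\|^2.$$
Therefore
$$m=0,\qquad x'\perp b,\qquad y'\perp a.\tag{4.5}$$
As $m$ was arbitrary, $V_{13}(u)=\{0\}$. This is also true in type (B), so it holds for all $u\in\mathcal S$.

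*Step 2: proof of (ii).* Let $f$ be the sum of the units of the simple ideals in which $w$ has a nonzero component. By $V_{13}(w)=\{0\}$, (J3) and (4.2),
$$\mathcal S\subset V(f),\qquad M\mathcal S\subset V(e-f).\tag{4.6}$$
It suffices to treat $u$ of type (A). Put $a=e-f-c_3$ and $b=f-c_1$. These are orthogonal idempotents with sum $c_2$. Put
$$W=MV_{11}+V_{33},\qquad E=K(b)-MK(a).$$
Apply Step 1 with $m=0$ and the pair $\varepsilon a,\varepsilon b$, where $\varepsilon>0$. By (4.4), (4.5) and the centrality of $f$,
$$x'\in K(c_1+a)=K(c_1)+K(a),\qquad y'\in K(c_3+b)=K(c_3)+K(b).$$
Consequently,
$$k-Mh+\varepsilon(b-Ma)\in E+W.\tag{4.7}$$

We claim that $\xi\in K(a)$, $\eta\in K(b)$ and $\eta-M\xi\in W$ force $\xi=\eta=0$. Indeed, write $M(\xi+g)=\eta+g'$ with $g\in V_{11}$ and $g'\in V_{33}$. For large $t$, the vector $v=\xi+g+tu$ and its image $Mv=\eta+g'+tMu$ are orthogonal elements of $K$. So $v\in\mathcal S$, and (4.6) gives $\xi=\eta=0$.

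Apply [14, Theorem 9.1] to the map $(\eta,\xi)\mapsto\eta-M\xi$ from $K(b)\times K(a)$ to $V/W$. By the claim, $E+W$ is closed. The claim also gives $(E+W)\cap-(E+W)=W$. Let $\varepsilon\downarrow0$ in (4.7), first for $(h,k)$ and then for $(-h,-k)$. We obtain $k-Mh\in W$, which is (4.1).

*Step 3: proof of (i).* Use the decomposition attached to $w$. Since $V_{13}=\{0\}$, it remains to show that all $h\in V_{12}$ and $k\in V_{23}$ vanish.

By (4.2) and Lemma 2.3, $\mathcal S\subset V_{11}$ and $M^\top\mathcal S\subset V_{33}$. So $q=h-Mk$ is orthogonal to $\mathcal S$, and therefore $q\in\mathcal D$. Write $q=y-Mx$ with $x,y\in K$. As in (3.2), $y\in V(c_2+c_3)$ and $x\in V(c_1+c_2)$.

By (ii), some $v\in h+V_{11}$ satisfies $Mv\in k+V_{33}$. We claim that $M^\top v\in-k+V_{33}$. In type (A), $v\perp Mw$ and $\langle v,Mv\rangle=0$, so (2.5) gives $(M+M^\top)v\in\mathbb RMw\subset V_{33}$. In type (B), $k=0$ and $M^\top v=0$. Evaluating $\langle v,q\rangle$ in two ways now gives
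$$\|h\|^2+\|k\|^2=\langle v,h\rangle-\langle M^\top v,k\rangle=\langle v,y\rangle-\langle M^\top v,x\rangle=0.$$
This proves (i). □

### 4.3 Irreducible cones

Over an irreducible cone, the condition at every $u\in\mathcal S$ can be solved explicitly. Call a subspace $L\subset V$ *admissible* if it meets $\operatorname{int}K$ and
$$V(p,\tfrac12)\subset L+V(p)\qquad\text{whenever }p=\operatorname{supp}u,\ u\in L\cap K.\tag{4.8}$$
The next proof studies the map from boundary points of $L\cap K$ to their supports. This idea comes from Barvinok's proof of his rank bound [1].

**Proposition 4.1.** *Let $V$ be simple. A subspace $L$ is admissible if and only if*
$$L=\{x:P_cx\in\mathbb Ra\}\tag{4.9}$$
*for some nonzero idempotent $c$ and some $a\in\operatorname{ri}K(c)$.*

*Proof.* Suppose (4.9) holds. Then $L$ contains the interior point $a+e-c$. Let $u\in L\cap K$ have support $p$. If $P_cu=0$, then $c\le e-p$, so $V(p,\frac12)\subset\operatorname{Ker}P_c\subset L$. Otherwise $P_cu\in\operatorname{ri}K(c)$. By (J5), $P_cP(u)P_c=P(P_cu)$ has image $V(c)$. Hence $P_cV(p)=V(c)$, and $L+V(p)=V$. So $L$ is admissible.

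We prove the converse by induction on the rank $r$ of $V$. The case $r=1$ is trivial. Note that if $L$ is admissible and meets $\operatorname{ri}K(c')$, then $L\cap V(c')$ is admissible in $V(c')$. This follows from (4.8), since $V(p)\subset V(c')$ for $p\le c'$.

**Case I: $L$ contains a primitive idempotent $v$.**

By (4.8), $L$ contains $V(v)+V(v,\frac12)=\operatorname{Ker}P_{e-v}$. So $L'=L\cap V(e-v)$ equals $P_{e-v}L$, and it meets $\operatorname{ri}K(e-v)$. By induction, $L'$ has the form (4.9) in $V(e-v)$. Hence $L=\{x:P_{e-v}x\in L'\}$ has that form in $V$.

**Case II: $L\cap K$ contains no element of rank one.**

We show that $\dim L=1$, which gives (4.9) with $c=e$. Condition (4.8) says that $N_u^\perp$ lies in the sum of $L$ and the span of the face generated by $u$. It is therefore invariant under automorphisms of $K$. So is the hypothesis of this case, because rank-one elements generate the extreme rays. Thus we may assume $e\in L$.

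Suppose $\dim L\ge2$. Let $\mathcal B$ be the set of nonzero singular elements of $L\cap K$. It contains $x-\lambda_{\min}(x)e$ for each $x\in L\setminus\mathbb Re$. For an idempotent $p$, let $L_p$ be the kernel of the orthogonal projection $L\to V(p,\frac12)$.

*Step 1: if $u,u'\in\mathcal B$ and $u+u'$ is singular, then $u$ and $u'$ are proportional.* Put $p=\operatorname{supp}(u+u')$. By induction, $L\cap V(p)$ has the form (4.9) in $V(p)$. If $c\ne p$, it contains a primitive idempotent below $p-c$, which is excluded. So $L\cap V(p)$ is a line.

*Step 2: if $u\in\mathcal B$ has support $p$ and rank $j$, then*
$$L_p=\operatorname{span}\{e,u\},\qquad\dim L=2+dj(r-j).\tag{4.10}$$
Clearly $e,u\in L_p$. Let $x\in L_p$, and let $\lambda$ be the least eigenvalue of $P_{e-p}x$ in $V(e-p)$. For large $t$, the vector $x-\lambda e+tu$ lies in $\mathcal B$, and its sum with $u$ is singular. Step 1 gives $x\in\operatorname{span}\{e,u\}$. By (4.8), the projection $L\to V(p,\frac12)$ is onto. The dimension formula follows from (J4).

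*Step 3: an open set of supports.* Let $k$ be the largest rank in $\mathcal B$. Let $\Sigma$ be the set of supports of its elements of rank $k$. We show that $\Sigma$ is open among the idempotents of rank $k$.

Let $p=\operatorname{supp}u\in\Sigma$, and let $p'\to p$. The projection $L\to V(p',\frac12)$ depends continuously on $p'$ and is onto at $p$. It therefore has constant rank near $p$, and its kernel varies continuously. Choose $u'\in L_{p'}$ with $u'\to u$. Then $P_{p'}u'\to u$ and $P_{e-p'}u'\to0$.

Let $\lambda'$ be the least eigenvalue of $P_{e-p'}u'$ in $V(e-p')$. For $p'$ near $p$, the vector $u'-\lambda'e$ lies in $\mathcal B$, and its support dominates $p'$. By maximality of $k$, its support equals $p'$.

*Step 4: every element of $\mathcal B$ has rank $r-1$.* Suppose $k\le r-2$. Write some $p\in\Sigma$ as $v_1+\dots+v_k$ in a Jordan frame $v_1,\dots,v_r$. Replace $v_k$ by a different, nearby primitive idempotent of $V(v_k+v_{k+1})$. By Step 3 this gives $p'\in\Sigma$ with $p'\ne p$. The corresponding elements of $\mathcal B$ both lie in $V(v_1+\dots+v_{k+1})$, so their sum is singular. This contradicts Step 1.

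Thus $k=r-1$. By (4.10), every rank $j$ occurring in $\mathcal B$ satisfies $j(r-j)=r-1$. Since $j\ne1$, we get $j=r-1$ and $r\ge3$.

*Step 5: the contradiction.* The set $\Sigma$ is closed. Indeed, if $p_i\in\Sigma$ and $p_i\to p$, then unit vectors of $\mathcal B$ with supports $p_i$ have a cluster point in $\mathcal B\cap V(p)$. By Step 4 its support is $p$. By (J4), $\Sigma$ therefore contains every idempotent of rank $r-1$.

Take $u\in\mathcal B$ and a Jordan frame $v_1,\dots,v_r$ that diagonalizes it. For each $i$, choose $u_i\in\mathcal B$ with support $e-v_i$. Then $u\in L_{e-v_i}=\operatorname{span}\{e,u_i\}$, so $u_i\in\operatorname{span}\{e,u\}$. This plane passes through $\operatorname{int}K$, so it meets $\operatorname{bd}K$ in exactly two rays. But $u_1,u_2,u_3$ lie on three different rays, a contradiction. □

**Theorem 4.3.** *Let $M$ be pseudomonotone on an irreducible symmetric cone $K$. Then $\mathcal R$ is closed if and only if one of the following holds.*

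*(1) $\mathcal S=\{0\}$. In this case $\mathcal R=V$.*

*(2) $M$ is monotone and $\operatorname{Im}M=V(c)\cap a^\perp$ for a nonzero idempotent $c$ and some $a\in\operatorname{ri}K(c)$. In this case $\mathcal R=K+\operatorname{Im}M$.*

*Proof.* The only central idempotents are $0$ and $e$. So condition (i) of Theorem 4.2 holds exactly when $\mathcal S=\{0\}$ or $\mathcal S$ meets $\operatorname{int}K$. The first alternative is (1).

By Lemma 2.1(3), the second alternative holds exactly when $M$ is monotone and $L=\operatorname{Ker}M=(\operatorname{Im}M)^\perp$ meets $\operatorname{int}K$. Then $\mathcal S=L\cap K$, and condition (ii) becomes (4.8). Proposition 4.1 gives (2), and $\mathcal R=K-MK=K+\operatorname{Im}M$. □

For the cone of real positive semidefinite matrices, choose a basis in which $V(c)$ is the leading block. Taking a Schur complement in case (2) gives
$$\mathcal R=\Big\{q:\ q_{22}\succeq0,\ \operatorname{Im}q_{21}\subset\operatorname{Im}q_{22},\ \operatorname{tr}\big(a(q_{11}-q_{12}q_{22}^{\dagger}q_{21})\big)\ge0\Big\},$$
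where $\dagger$ denotes the Moore–Penrose inverse.

For $\mathbb K^n$ with $n\ge3$, case (2) says that $M=0$, or that $M$ is monotone and its kernel is a line through $\operatorname{int}\mathbb K^n$. These maps are exceptions to the remark in [16, Section 4.2] that the range is not closed when $\tau=0$. The formulas of [16, Table 1] are unaffected.

### 4.4 Products of cones

For reducible cones, the quantifier in Theorem 4.2(ii) makes the criterion hard to test. This difficulty is intrinsic.

**Theorem 4.4.** *Given $n$, $m$ and a rational orthogonal projector $M$, it is coNP-hard to decide whether the range over $\mathbb K^n\times\mathbb R^m_+$ is closed. The same holds for convexity.*

*Proof.* It is NP-complete to decide whether a graph on $k$ vertices has a cut with at least $\kappa\geq1$ edges [7]. Let $B\in\mathbb Z^{\nu\times k}$ be its oriented edge–vertex incidence matrix, padded with zero rows so that $\nu>k$. The maximum of $\|B\xi\|^2$ over $[-1,1]^k$ is four times the maximum cut. Choose a rational $\beta>0$ of polynomial size with $4(\kappa-1)<\beta^2<4\kappa$. Put
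$$K=\mathbb K^{\nu+1}\times\mathbb R^{2k}_+,\qquad L=\{(\beta t,B\xi,\ t\mathbf 1+\xi,\ t\mathbf 1-\xi):t\in\mathbb R,\ \xi\in\mathbb R^k\}.$$
Let $M$ be the orthogonal projector onto $L^\perp$. It is computable in polynomial time. The cone $\mathcal S=L\cap K$ meets $\operatorname{int}K$. By Theorems 4.1 and 4.2, closedness and convexity are both equivalent to (4.3).

Suppose every cut has fewer than $\kappa$ edges. Then every nonzero $u\in\mathcal S$ has its first block in $\operatorname{int}\mathbb K^{\nu+1}$. So $V_{12}(u)=\{0\}$, and (4.3) holds.

Otherwise some $\xi\in[-1,1]^k$ satisfies $\|B\xi\|=\beta$. Taking $t=1$ gives $u\in\mathcal S$ with $\dim V_{12}(u)=\nu-1\ge k$. Condition (4.3) would require $L\cap(V_{11}+V_{12})$ to project onto $V_{12}$. This subspace misses $\operatorname{int}K$, so it is a proper subspace of $L$ and has dimension at most $k$. The projection annihilates $u$, so its image has dimension at most $k-1$. Hence (4.3) fails. □

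## 5 Concluding remarks and future topics

The description of the range in [16] needs neither pseudomonotonicity nor the quadratic form of the second-order cone. It persists for copositive-star maps over all strictly convex proper cones. Over symmetric cones, Theorem 4.2 decides when a pseudomonotone map has closed range, and Theorem 4.3 lists these maps in the irreducible case.

Two questions remain open. First, over general symmetric cones we have characterized convexity of the range only for paramonotone maps. The condition of Lemma 4.1 is sufficient for all pseudomonotone maps, but it is not necessary: in the last row of Table 1, with $K=\mathbb K^n$, $n\ge3$ and $M^\top w\ne0$, the range is convex although $V_{13}(w)\ne\{0\}$. Second, the proof of Theorem 4.2 relies on Lemma 2.3, and we do not know a corresponding closedness criterion for copositive-star maps.
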